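# When to Decide Without Private News: Timed Decisions with Independent Agents and Nonnegative Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A group must choose one candidate while news keeps arriving and waiting is costly. Some of the news is public, and the rest is private to individual agents. The choice itself may use all the news received so far. We ask how much of it is needed to determine the *time* of the choice. We assume that utilities are nonnegative and add up over the agents, and that the private news streams are independent of each other and of the public stream.

We prove that an agent can be ignored until its stake exceeds a fraction of order $\varepsilon^2/\log(1/\varepsilon)$ of the publicly expected value of deciding now. The loss is at most $\varepsilon$ times the expected utility of the optimal policy, and the order of the threshold is best possible. If every agent has a favorite candidate known in advance, then all private news can be ignored: the distribution of the decision time is unchanged, and the expected utility falls by a factor of at most 30. This case includes the candidate-tree model of Kalech and Reches with nonnegative utilities and arbitrary shared variables, and combinatorial auctions with monotone valuations. None of the bounds depends on the horizon, on the number of agents or candidates, or on the range of the utilities.

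## 1. Introduction

Many decisions can be postponed, at a price, until more is known. An investor compares companies while their reports come out. A city chooses a site for a station while its residents learn where they will work. A regulator schedules a spectrum auction while each bidder learns what the licenses are worth to it. In each case some events, such as a change in the interest rate, concern everyone, and most concern a single party.

The optimal time to decide depends on all these events jointly. Kalech and Reches (2015) formalized the problem with candidate trees and gave an optimal algorithm that is exponential in the number of candidates. Their PESSIMISTIC algorithm only compares deciding now with deciding at a fixed later time. It performed well in their experiments, but its proved error bound is essentially the cost of waiting until the horizon. They also left open the case of several agents with different variables and utilities, where their method is exponential in the number of agents.

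One question underlies both matters: *which events must be watched in order to know when to decide?* It is tempting to answer that private events average out. However, the value of a decision is a maximum, and it may come from one rare success. An agent that is negligible today may be decisive later, and its private news may foretell this. A public event may magnify a private one by any factor. Finally, a policy can wait through arbitrarily many steps for a favorable coincidence.

We show that private news nevertheless has limited value for timing. For independent news streams and nonnegative additive utilities, we:

1. Prove that a policy which hears from an agent only after its stake becomes large is near-optimal, and determine the right threshold up to a constant factor (Theorems 1 and 4).
2. Prove an inequality of Wald type, with an error term of optimal order, that compares any policy with a policy using public news alone (Theorems 2 and 4).
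3. Prove that public news alone secures $1/30$ of the expected utility of any policy, at the same waiting cost, when each agent has a fixed favorite (Theorem 3). This gives a guarantee for PESSIMISTIC on disjoint candidate trees, and a guarantee for a single publicly timed auction.

The proofs add an entropy bonus to the stopping problem. In the smoothed problem, the value of observing an agent is only a small fraction of that agent's marginal contribution, even if its stake later grows without bound. Marginal contributions sum to at most the total utility. Hence a small proportional raise of all utilities compensates for hiding every agent.

Section 2 describes the model, and Section 3 analyzes the smoothed problem. Sections 4 and 5 prove the guarantees, and Section 6 examines their tightness. Section 7 discusses related work, and Section 8 concludes.

## 2. Model Description

Time is $t=0,\dots,h$. There are $n$ agents and finitely many candidates. All random variables take finitely many values.

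**Definition 1 (news).** The *public stream* is $W=(W_1,\dots,W_h)$, and the *private stream* of agent $i$ is $S^i=(S^i_1,\dots,S^i_h)$. These $n+1$ streams are independent. Within a stream, any dependence is allowed. We write $\mathcal F_t$ for the information in all the streams up to time $t$, and $\mathcal G_t$ for the information in $W_1,\dots,W_t$.

A process is *public* if it is adapted to $\mathcal G$. It is *predictable* if it is public and its value at $t+1$ is $\mathcal G_t$-measurable. By independence, public martingales are also $\mathcal F$-martingales, and $\mathbb E[Z\mid\mathcal G_h]=\mathbb E[Z\mid\mathcal G_t]$ for every $\mathcal F_t$-measurable $Z$.

**Definition 2 (utility and stake).** The utility $u_{ij}\ge0$ of candidate $j$ to agent $i$ is a function of $(W,S^i)$. Put
$$Y_{ij}(t)=\mathbb E[u_{ij}\mid\mathcal F_t],\qquad V_t=\max_j\sum_iY_{ij}(t),\qquad H_i(t)=\mathbb E\big[\max_j u_{ij}\mid\mathcal F_t\big].$$
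Thus $V_t$ is the expected utility of deciding at time $t$. We call $H_i(t)$ the *stake* of agent $i$. The publicly expected utility and largest stake are
$$a_t=\mathbb E[V_t\mid\mathcal G_t],\qquad b_t=\mathbb E\big[\max_iH_i(t)\mid\mathcal G_t\big].$$

The processes $V$, $a$ and $b$ are submartingales. The utilities of different agents may be strongly correlated through $W$.

**Definition 3 (policy).** An *information structure* is a filtration $\mathcal I$ with $\mathcal G_t\subseteq\mathcal I_t\subseteq\mathcal F_t$. An *$\mathcal I$-policy* waits at time $t$ with an $\mathcal I_t$-measurable probability $y_t$, where $y_h=0$. A *policy* is an $\mathcal F$-policy, and a *public policy* is a $\mathcal G$-policy.

We identify a policy with its random decision time $\tau$. Put $x_t=\prod_{s<t}y_s$ and $q_t=x_t(1-y_t)$, so that $\mathbb EZ_\tau=\mathbb E\sum_tq_tZ_t$. Every $\mathcal I$-policy is a mixture of $\mathcal I$-stopping times, so optional stopping applies to it.

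**Definition 4 (gain).** The cost $\mathrm{CST}(t)$ is nondecreasing, with $\mathrm{CST}(0)=0$. The *gain* of $\tau$ is $\mathbb EV_\tau-\mathbb E\,\mathrm{CST}(\tau)$.

Note that only the timing is restricted by the information structure. At the decision time all the agents are consulted and the best candidate is chosen.

**Definition 5 (public copy).** The *public copy* $\bar\tau$ of $\tau$ is the public policy with $\bar q_t=\mathbb E[q_t\mid\mathcal G_t]$. Put $A(\tau)=\mathbb Ea_\tau$ and $B(\tau)=\mathbb Eb_\tau$.

The public copy runs $\tau$ on the real public stream and on simulated private streams. The pairs $(W,\tau)$ and $(W,\bar\tau)$ have the same distribution, so the two policies have the same cost. Also $\mathbb EV_{\bar\tau}=A(\tau)$.

**Definition 6 (fixed favorites).** An instance has *fixed favorites* if for each agent $i$ there is a candidate $j(i)$ such that $u_{i,j(i)}=\max_ju_{ij}$ in every outcome.

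With fixed favorites, $H_i(t)=Y_{i,j(i)}(t)\le V_t$, and hence $b_t\le a_t$.

The model of Kalech and Reches (2015), with independent timed variables and nonnegative utilities, is such an instance. Introduce one agent for each candidate, and let it value only that candidate. A timed variable is public if it occurs in two or more candidate trees, and private otherwise. The stake of an agent is then the current expected utility of its candidate.

## 3. Soft Algorithm

The algorithm of this section is a tool for the analysis. Fix a positive public process $w_t$, the *temperature*. Fix also a set of *checkpoints* containing $h$, such that $\mathcal G_t$ determines whether $t$ is a checkpoint. Let $\operatorname{ent}(y)=-y\ln y-(1-y)\ln(1-y)$.

For an adapted reward $Z$, the *soft gain* of a policy that stops only at checkpoints is
$$\mathbb EZ_\tau+\mathbb E\sum_tx_tw_t\operatorname{ent}(y_t).$$
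Let $U(\mathcal I,Z)$ be its maximum over such $\mathcal I$-policies.

**Procedure 1 (SOFT).**

1. Replace $Z_t$ by $\mathbb E[Z_t\mid\mathcal I_t]$. Set $U_h=Z_h$ and $y_h=0$.
2. For $t=h-1,\dots,0$, let $C_t=\mathbb E[U_{t+1}\mid\mathcal I_t]$. If $t$ is not a checkpoint, set $U_t=C_t$ and $y_t=1$. Otherwise set
$$U_t=w_t\ln\big(e^{Z_t/w_t}+e^{C_t/w_t}\big),\qquad y_t=e^{(C_t-U_t)/w_t}.$$

At a checkpoint, $y_t$ maximizes $(1-y)Z_t+yC_t+w_t\operatorname{ent}(y)$, and the maximum is $U_t$. By backward induction, SOFT is optimal and $U_0=U(\mathcal I,Z)$.

### 3.1 Analysis

Lemmas 1–3 use a slightly more general setting than Definition 2. Each agent $i$ has a martingale $H_i$, submartingales $Y_{ij}$ with $0\le Y_{ij}\le H_i$, and a stopping time $\sigma_i$, which may be infinite. All of these are adapted to $(W,S^i)$. As before, $V_t=\max_j\sum_iY_{ij}(t)$.

Let $V^{-i}$ be the same maximum with agent $i$ omitted. If $j$ attains $V_t$, then $V_t-V_t^{-i}\le Y_{ij}(t)$. Therefore
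$$0\le V_t-V_t^{-i}\le H_i(t),\qquad \sum_i\big(V_t-V_t^{-i}\big)\le V_t. \tag{1}$$

We treat two ways of hiding agents together.

- In the *disclosing variant*, a hidden agent is silent before $\sigma_i$ and reveals $S^i_1,\dots,S^i_t$ at every time $t\ge\sigma_i$.
- In the *silent variant*, a hidden agent never reveals anything. Here we assume in addition that $Y_{ij}(t)=H_i(t)$ for all $i,j$ and all $t\ge\sigma_i$.

For $I\subseteq[n]$, let $\mathcal I^I$ be generated by $W$, by the streams of the agents outside $I$, and by what the hidden agents in $I$ reveal. In particular $\mathcal I^\emptyset=\mathcal F$. For $\zeta>0$ write
$$\kappa=\frac{e^\zeta-1}{\zeta}-1 .$$
We have $\kappa\le0.6\,\zeta$ when $\zeta\le1/2$. Lemmas 1 and 2 assume that
$$H_i(t)\le\zeta w_t\qquad\text{for all $i$ and all } t<\sigma_i. \tag{2}$$

**Lemma 1 (hiding one agent).** *Let $i\notin I$, let $Z$ be an adapted reward that does not depend on $S^i$, and let $\rho=\lambda(V-V^{-i})$ with $0<\lambda\le1$. Then $U(\mathcal I^I,Z)=U(\mathcal I^{I\cup\{i\}},Z)$. Denoting this value by $u$,*
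$$U(\mathcal I^I,Z+\rho)-u\le(1+\kappa)\big(U(\mathcal I^{I\cup\{i\}},Z+\rho)-u\big).$$

**Proof:** Work in the filtration $\mathcal I^I$, write $\mathbb E_t$ for its conditional expectations, and replace $Z_t$ and $\rho_t$ by $\mathbb E_tZ_t$ and $\mathbb E_t\rho_t$. Put $H=\lambda H_i$ and $\sigma=\sigma_i$. Since $i\notin I$, the process $H$ is a martingale in this filtration, and $0\le\rho\le H$ still holds.

Let $(U^0,y^0)$ and $(U^1,y^1)$ be the outputs of SOFT for $Z$ and for $Z+\rho$. The stream $S^i$ is independent of all the other streams, and what the other agents reveal does not depend on it. By backward induction, $U^0$ and $y^0$ use no information about agent $i$. This proves the first assertion. Backward induction also gives $0\le U_t^1-U_t^0\le H_t$.

For $s\in[0,1]$ define $U^s_t$ as follows. On $\{t\ge\sigma\}$, let $U_t^s=(1-s)U_t^0+sU_t^1$. On $\{t<\sigma\}$, apply the recursion of SOFT to the reward $Z_t+s\rho_t$ and to $U^s_{t+1}$, and let $y_t$ be the resulting waiting probability. For $s=0,1$ this agrees with the earlier notation. Let $P_t$ and $Q_t$ be the first and second derivatives of $U_t^s$ in $s$. We claim that
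$$0\le P_t\le H_t,\qquad Q_t\le\zeta\Big(P_t-\frac{P_t^2}{H_t}\Big), \tag{3}$$
where $0/0=0$.

If $t\ge\sigma$ or $t=h$, then $Q_t=0$ and $0\le P_t\le H_t$, so (3) holds. If $H_t=0$, then $H$ and $\rho$ vanish from time $t$ on, and $P_t=Q_t=0$. In the remaining case, assume (3) at $t+1$ and put $N=\mathbb E_tP_{t+1}\in[0,H_t]$. Differentiating the recursion gives
$$P_t=(1-y_t)\rho_t+y_tN,\qquad Q_t=y_t\,\mathbb E_tQ_{t+1}+\frac{y_t(1-y_t)(N-\rho_t)^2}{w_t}.$$
Thus $0\le P_t\le H_t$. By the Cauchy–Schwarz inequality and the martingale property of $H$,
$$\mathbb E_t\big[P_{t+1}^2/H_{t+1}\big]\ge N^2/H_t.$$
By (2), $1/w_t\le\zeta/H_t$. Moreover,
$$y_t(1-y_t)(N-\rho_t)^2=y_tN^2+(1-y_t)\rho_t^2-P_t^2.$$
When these three facts are combined, the terms in $N^2$ cancel:
$$Q_t\le\zeta\Big(y_tN+\frac{(1-y_t)\rho_t^2-P_t^2}{H_t}\Big)\le\zeta\Big(P_t-\frac{P_t^2}{H_t}\Big).$$
This proves (3).

It follows that $\Phi(s)=U_0^s$ satisfies $\Phi''\le\zeta\Phi'$. Hence $\Phi'(s)\le e^{\zeta s}\Phi'(0)$, and
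$$U(\mathcal I^I,Z+\rho)-u=\Phi(1)-\Phi(0)\le(1+\kappa)\Phi'(0). \tag{4}$$

Now consider the policy that uses $y^0$ before $\sigma$ and $y^1$ from $\sigma$ on. By backward induction, its soft gain from time $t$, for the reward $Z+\rho$, is $U_t^0+P_t|_{s=0}$. Its total soft gain is therefore $u+\Phi'(0)$.

In the disclosing variant, this is an $\mathcal I^{I\cup\{i\}}$-policy. In the silent variant, $\rho_t=H_t$ for $t\ge\sigma$. At those times $U_t^1=U_t^0+H_t$ and $y_t^1=y_t^0$, so the policy is $y^0$, which is again an $\mathcal I^{I\cup\{i\}}$-policy. In both variants, $\Phi'(0)\le U(\mathcal I^{I\cup\{i\}},Z+\rho)-u$. Together with (4), this proves the lemma. □

**Lemma 2 (hiding all agents).** *For every public process $g$,*
$$U(\mathcal F,\,e^{-\kappa}V-g)\le U(\mathcal I^{[n]},\,V-g).$$

**Proof:** For $0<\lambda\le1$ put
$$f(I,\lambda)=U(\mathcal I^I,\lambda V-g),\qquad \Delta_i(I)=f(I,\lambda)-U(\mathcal I^I,\lambda V^{-i}-g).$$
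Let $\gamma$ be the SOFT policy for $f(I,\lambda)$. Differentiating its recursion gives $\partial_\lambda f(I,\lambda)=\mathbb EV_\gamma$. The policy $\gamma$ is also feasible for the reward $\lambda V^{-i}-g$, so $\Delta_i(I)\le\lambda\,\mathbb E[V_\gamma-V_\gamma^{-i}]$. By (1),
$$\sum_i\Delta_i(I)\le\lambda\,\partial_\lambda f(I,\lambda).$$
By Lemma 1, and because information cannot lower $U$, for all $I$ and $i$ we have
$$f(I\setminus\{i\},\lambda)-f(I\cup\{i\},\lambda)\le\kappa\,\Delta_i(I\cup\{i\})\le\kappa\,\Delta_i(I).$$
Let $I$ contain each agent independently with probability $p$, and let $F(p,\lambda)$ be the average of $f(I,\lambda)$. Then
$$-\partial_pF=\mathbb E_I\sum_i\big[f(I\setminus\{i\},\lambda)-f(I\cup\{i\},\lambda)\big]\le\kappa\lambda\,\partial_\lambda F.$$
Hence $p\mapsto F(p,e^{\kappa(p-1)})$ is nondecreasing. Compare $p=0$ with $p=1$. □

We next remove the entropy bonus. A *scale* is a predictable nondecreasing process $d_t$ with values in $\{2^l:l\in\mathbb Z\}$.

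**Lemma 3 (comparison).** *Let $d$ be a scale, and let $\alpha$ be predictable, nonnegative and nondecreasing. Let $\zeta,\omega,\eta>0$ and $\beta\ge0$, and suppose that $H_i(t)\le\zeta\omega d_t$ for all $i$ and all $t<\sigma_i$. Let $\bar\alpha_t$ be $\alpha_t$ rounded up to an integer multiple of $\omega d_t$, and put $k=\eta+\ln(1+1/\eta)$. Then there is an $\mathcal I^{[n]}$-policy $\gamma$ such that every policy $\tau$ satisfies*
$$e^{-\kappa}\,\mathbb EV_\tau-\mathbb E\big[(1+\eta)\bar\alpha_\tau+(\beta+\omega k)d_\tau\big]\le\mathbb E\big[V_\gamma-\alpha_\gamma-\beta d_\gamma\big]. \tag{5}$$

**Proof:** Take the temperature $w=\omega d$, and put $\Lambda=\bar\alpha+w$. Since $w_{t+1}$ is an integer multiple of $w_t$, the process $\bar\alpha$ is nondecreasing, and $\Lambda_{t+1}-\Lambda_t$ is a nonnegative integer multiple of $w_t$.

Call $t$ a checkpoint if $t=h$ or $\Lambda_{t+1}>\Lambda_t$. By predictability, $\mathcal G_t$ determines this. Put $g=(1+\eta)\bar\alpha+kw+\beta d$.

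Let $\tau^+$ be the first checkpoint at or after $\tau$. Both $\bar\alpha$ and $w$ are constant between these two times, so $g_{\tau^+}=g_\tau$. Since $V$ is a submartingale, $\mathbb EV_{\tau^+}\ge\mathbb EV_\tau$. Entropy is nonnegative, so the left side of (5) is at most $U(\mathcal F,e^{-\kappa}V-g)$. By Lemma 2, it is at most $U(\mathcal I^{[n]},V-g)$.

Let $\gamma$ attain the latter value. Entropy is at most cross-entropy against the waiting probability $1/(1+\eta)$, which gives
$$\operatorname{ent}(y)\le(1-y)\ln(1+1/\eta)+\eta y.$$
Entropy is collected only at checkpoints $t<h$, and there $w_t\le\Lambda_{t+1}-\Lambda_t$. The entropy bonus of $\gamma$ is therefore at most
$$\ln(1+1/\eta)\,\mathbb Ew_\gamma+\eta\,\mathbb E\Lambda_\gamma=\mathbb E[kw_\gamma+\eta\bar\alpha_\gamma].$$
So its soft gain is at most $\mathbb E[V_\gamma-\bar\alpha_\gamma-\beta d_\gamma]$, and $\bar\alpha\ge\alpha$. □

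Public events can move $a$ and $b$ both up and down, whereas a scale never decreases. A change of units overcomes this.

**Lemma 4 (change of units).** *Consider an instance of Section 2. Let $r$ be either $a$ or $b$, and let $\iota>0$. There are a positive public martingale $M$ and a new instance on the same outcomes, with expectation $\mathbb E'$, such that:*

1. *The processes $Y,H,V,a,b$ of the new instance are the old ones divided by $M$.*
2. *$\mathbb E'[Z/M_t]=\mathbb EZ$ for every $\mathcal F_t$-measurable $Z$. In particular, $\mathbb EV_\tau$, $A(\tau)$ and $B(\tau)$ are unchanged.*
3. *There is a scale $d$ with $r_t/M_t\le d_t$ and $\mathbb E'd_\tau\le2(\mathbb Er_\tau+\iota)$ for every policy $\tau$.*

**Proof:** Define
$$D_0=r_0+\iota,\qquad D_{t+1}=D_t\,\frac{\mathbb E[r_{t+1}+\iota\mid\mathcal G_t]}{r_t+\iota},\qquad M_t=\frac{r_t+\iota}{D_t}.$$
Then $D$ is predictable and nondecreasing, and $M$ is a public martingale with $M_0=1$. Multiply the probability of each outcome by $M_h$, and divide all utilities by $M_h$. Only the distribution of $W$ changes, so the streams remain independent. Bayes' formula gives the first two assertions. For the third, round $D_t$ up to a power of two and note that $\mathbb E'D_\tau=\mathbb Er_\tau+\iota$. □

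## 4. A Quiet Approach

### 4.1 QUIET Algorithm

**Procedure 2 (QUIET with threshold $\delta$).**

1. Agent $i$ stays silent until the first time $\sigma_i$ at which $H_i(t)>\delta a_t$. From then on it reveals its stream, including the past.
2. The decision maker follows a policy of maximal gain among those that use only the public stream and what has been revealed.

Each agent can test its own condition from its own news and the public news. In the candidate-tree model, the private variables of a candidate are ignored until its expected utility exceeds $\delta a_t$.

### 4.2 Analysis

**Theorem 1.** *Consider any instance of Section 2. Let $0<\varepsilon\le1/2$ and*
$$0<\delta\le\frac{\varepsilon^2}{80\ln(1/\varepsilon)}.$$
*For every policy $\tau$, the gain of QUIET is at least $(1-\varepsilon)\,\mathbb EV_\tau-\mathbb E\,\mathrm{CST}(\tau)$.*

**Proof:** Let $G$ be the gain of QUIET. Put $v=\mathbb EV_\tau$, $C=\mathbb E\,\mathrm{CST}(\tau)$ and $A=A(\tau)$. Stopping at once shows that $G\ge0$, and the public copy shows that $G\ge A-C$. We may therefore assume that $C\le v$ and $A\le v$.

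Apply Lemma 4 with $r=a$. The times $\sigma_i$ are unchanged, and in the new instance $H_i(t)\le\delta d_t$ for $t<\sigma_i$. The process
$$\alpha_t=\sum_{s<t}\frac{\mathrm{CST}(s+1)-\mathrm{CST}(s)}{M_s}$$
is predictable and nondecreasing. For every policy $\gamma$, the survival probability $x_{s+1}$ is $\mathcal F_s$-measurable, so Lemma 4 gives $\mathbb E'\alpha_\gamma=\mathbb E\,\mathrm{CST}(\gamma)$.

Apply the disclosing variant of Lemma 3 with
$$\beta=0,\qquad \zeta=\eta=\varepsilon/4,\qquad \omega=\frac{\varepsilon}{20\ln(1/\varepsilon)}.$$
Its hypothesis holds because $\delta\le\zeta\omega$. The right side of (5) is at most $G$. Using $\bar\alpha\le\alpha+\omega d$ and letting $\iota\to0$, we obtain
$$G\ge e^{-\kappa}v-(1+\eta)C-2\omega(1+\eta+k)A.$$
Here $e^{-\kappa}\ge1-\varepsilon/4$, and
$$1+\eta+k\le\tfrac54+\ln(4.5/\varepsilon)\le5\ln(1/\varepsilon).$$
Hence $G\ge(1-\frac\varepsilon4)v-C-\frac\varepsilon4C-\frac\varepsilon2A\ge(1-\varepsilon)v-C$. □

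Theorem 1 concerns the information that timing requires. It does not bound the time needed to compute QUIET, or the number of agents that cross the threshold. In the next section no agent speaks before the decision.

## 5. A Public Approach

### 5.1 PUBLIC Algorithm

**Procedure 3 (PUBLIC).**

1. Compute $a_t$ at every node of the tree of public histories.
2. Solve the stopping problem with reward $a_t-\mathrm{CST}(t)$ on this tree by backward induction.

PUBLIC is an optimal public policy, so its gain is at least $A(\tau)-\mathbb E\,\mathrm{CST}(\tau)$ for every $\tau$. Its tree contains no private variables.

In the candidate-tree model, the candidates are independent given a public history. The sorting method of Kalech and Reches (2015, Algorithm 2) therefore computes each $a_t$ in polynomial time. The running time of PUBLIC is then the number of public histories times a polynomial in the size of the candidate trees.

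### 5.2 Analysis

Suppose that $d$ is a scale with $b_t\le d_t$. In this section, $\sigma_i$ is the first time at which $H_i(t)>2d_t$. From that time on, we credit the agent with its whole stake, whichever candidate is chosen:
$$\widetilde Y_{ij}(t)=\begin{cases}Y_{ij}(t)&t<\sigma_i,\\ H_i(t)&t\ge\sigma_i,\end{cases}\qquad \widetilde V_t=\max_j\sum_i\widetilde Y_{ij}(t).$$
Since $H_i-Y_{ij}$ is a nonnegative martingale, $\widetilde Y_{ij}$ is a submartingale. Thus $\widetilde V\ge V$, and the silent variant of Lemma 3 applies to $\widetilde V$ whenever $\zeta\omega=2$. In that variant $\mathcal I^{[n]}=\mathcal G$.

**Lemma 5.** *Every public policy $\gamma$ satisfies $\mathbb E\widetilde V_\gamma\le\mathbb Ea_\gamma+4\,\mathbb Ed_\gamma$.*

**Proof:** We first record a standard fact. If $X_1,\dots,X_n\ge0$ are independent and $\mathbb E\max_iX_i\le z$, then
$$\sum_i\mathbb E(X_i-z)^+\le z. \tag{6}$$
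Indeed, $p=\Pr(\max_iX_i>z)$ is less than one. Selecting the first variable that exceeds $z$ shows that $z\ge pz+(1-p)\sum_i\mathbb E(X_i-z)^+$.

We may assume that $\gamma$ is a $\mathcal G$-stopping time. We have $\widetilde V_t\le V_t+\sum_iH_i(t)\mathbf 1\{\sigma_i\le t\}$. By optional stopping,
$$\mathbb E\widetilde V_\gamma\le\mathbb Ea_\gamma+\sum_i\mathbb E[H_i(\sigma_i);\ \sigma_i\le\gamma].$$
Fix a power of two $z\ge d_0$, and let $T=\max\{t:d_t\le z\}$. This is a $\mathcal G$-stopping time because $d$ is predictable.

The event $E_i=\{\sigma_i\le\gamma,\ d_{\sigma_i}=z\}$ is known at time $\sigma_i$. On this event, $\sigma_i\le T$, $d_\gamma\ge z$ and $H_i(\sigma_i)\le2(H_i(\sigma_i)-z)^+$. Since $(H_i-z)^+$ is a submartingale,
$$\mathbb E[H_i(\sigma_i);E_i]\le2\,\mathbb E\big[(H_i(T)-z)^+;\ d_\gamma\ge z\big].$$
Given the whole stream $W$, both $T$ and $d_\gamma$ are fixed. The variables $H_i(T)$ are then independent, and their expected maximum is $b_T\le z$. By (6),
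$$\sum_i\mathbb E[H_i(\sigma_i);E_i]\le2z\Pr(d_\gamma\ge z).$$
Summing over $z$ gives at most $4\,\mathbb Ed_\gamma$. □

**Theorem 2.** *In any instance of Section 2, for every policy $\tau$ and every $0<\varepsilon\le1/2$,*
$$\mathbb EV_\tau\le(1+3\varepsilon)A+\frac{36\ln(1/\varepsilon)}{\varepsilon}\,B,$$
*where $A=A(\tau)$ and $B=B(\tau)$. In particular, if $A\ge9B>0$, then*
$$\mathbb EV_\tau-\mathbb EV_{\bar\tau}\le21\sqrt{AB\ln(A/B)}.$$

**Proof:** Apply Lemma 4 with $r=b$, and work in the new instance. Let
$$\alpha_t=a_0+\sum_{s<t}\mathbb E'[a_{s+1}-a_s\mid\mathcal G_s].$$
This process is predictable and nondecreasing, and $a-\alpha$ is a martingale. Hence $\mathbb E'\alpha_\gamma=\mathbb E'a_\gamma$ for every policy $\gamma$.

Apply Lemma 3 to $\widetilde V$ with $\beta=4$, $\zeta=\eta=\varepsilon$ and $\omega=2/\varepsilon$. By Lemma 5, the right side of (5) is at most zero. Using $\bar\alpha\le\alpha+\omega d$ and letting $\iota\to0$, we get
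$$e^{-\kappa}\,\mathbb EV_\tau\le(1+\varepsilon)A+\frac4\varepsilon\big(1+4\varepsilon+\ln(1+1/\varepsilon)\big)B.$$
The last parenthesis is at most $6\ln(1/\varepsilon)$, and $e^\kappa\le1+\varepsilon\le3/2$. This proves the first inequality.

For the second, take $\varepsilon=\sqrt{(B/A)\ln(A/B)}$. Then $\varepsilon\le1/2$ and $\ln(1/\varepsilon)\le\frac12\ln(A/B)$. □

**Theorem 3.** *In any instance of Section 2 with fixed favorites, every policy $\tau$ satisfies*
$$\mathbb EV_\tau\le30\,\mathbb EV_{\bar\tau}.$$

**Proof:** Apply Lemma 4 with $r=a$. In the new instance, $b\le a\le d$. Apply Lemma 3 to $\widetilde V$ with
$$\alpha=0,\qquad\beta=5,\qquad\omega=3,\qquad\zeta=2/3,\qquad\eta=1/2.$$
By Lemma 5, the right side of (5) is at most zero. Letting $\iota\to0$ gives
$$\mathbb EV_\tau\le2e^\kappa\big(5+3(\tfrac12+\ln3)\big)A(\tau).$$
Here $e^\kappa<1.525$ and the parenthesis is less than $9.8$, so the coefficient is less than 30. □

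**Corollary 1.** *In the candidate-tree model with independent timed variables and nonnegative utilities, the gain of PUBLIC is at least*
$$\max_\tau\Big(\tfrac1{30}\,\mathbb EV_\tau-\mathbb E\,\mathrm{CST}(\tau)\Big).$$
*If no variable is shared between trees, the same holds for PESSIMISTIC.*

**Proof:** The first assertion follows from Theorem 3. For the second, put $Z_t=V_t-\mathrm{CST}(t)$. Without shared variables, the gain of PUBLIC is $\max_t\mathbb EZ_t$. PESSIMISTIC stops at the first time $t$ at which $Z_t\ge\mathbb E[Z_s\mid\mathcal F_t]$ for all $s>t$. By backward induction, its conditional gain from time $t$ is at least $\max_{s\ge t}\mathbb E[Z_s\mid\mathcal F_t]$. Take $t=0$. □

**Corollary 2.** *Suppose that finitely many goods are to be allocated at a single time, and that bidder $i$ has a nonnegative monotone valuation for bundles, determined by $(W,S^i)$. For any rule that chooses the time and the allocation from all the news so far, there is a publicly timed Vickrey–Clarke–Groves auction with the same distribution of the time and, under truthful bidding, at least $1/30$ of the expected value of the allocation.*

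**Proof:** Let the candidates be the allocations. Receiving all the goods is a fixed favorite of each bidder. A rule with decision time $\tau$ obtains at most $\mathbb EV_\tau$. An auction at time $\bar\tau$, in which the bidders report their expected valuations, obtains $\mathbb EV_{\bar\tau}$. Apply Theorem 3. □

The time of this auction depends on no reports. For risk-neutral bidders with quasilinear payoffs, truthful bidding therefore remains a dominant strategy.

## 6. Evaluation

Table 1 summarizes the guarantees. We test their limits on explicit instances.

| Private news used for timing | Extra assumption | Guarantee | Tightness |
|---|---|---|---|
| Only after a stake exceeds $\delta a_t$ | None | Loss of $\varepsilon\,\mathbb EV_\tau$ with $\delta$ of order $\varepsilon^2/\ln(1/\varepsilon)$ | Order of $\delta$ is optimal |
| None | $A\ge9B>0$ | Loss of $21\sqrt{AB\ln(A/B)}$ | Order is optimal |
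| None | Fixed favorites | Factor 30 in utility | Factor at least 2 |

Table 1: Guarantees for independent streams and nonnegative additive utilities.

### 6.1 The Effect of the Stakes

**Theorem 4.** *For every sufficiently large perfect square $N$ there are an instance and a policy $\tau$ with $N\le A(\tau)\le4N$, $B(\tau)=1$ and*
$$\mathbb EV_\tau-\mathbb EV_{\bar\tau}\ge\tfrac15\sqrt{N\ln N}.$$
*Moreover, for all sufficiently small $\varepsilon$, the conclusion of Theorem 1 fails on some instance when $\delta=500\,\varepsilon^2/\ln(1/\varepsilon)$.*

**Proof:** Let $h=\sqrt N$, and let $W_1,\dots,W_h$ be independent fair bits. The candidates are the pairs $(t,\ell)$ with $1\le t\le h$ and $\ell\in\{0,1\}$. There are two kinds of agents.

- For each $t$, there are $N$ agents that each receive a private fair bit at time $t$. Such an agent values $(t,W_t)$ at its bit and all other candidates at zero.
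- Another $3N$ agents have no private news. For every $t$, each of them values $(t,W_t)$ at $(2N+t\sqrt N)/(3N)$ and $(t,1-W_t)$ at zero.

The largest stake is always exactly 1. Let $N/2+X_t$ be the sum of the private bits received at time $t$. Before its time, a candidate is worth at most $7N/4=V_0$. Hence, for $t\ge1$,
$$V_t=\tfrac52N+\max_{1\le s\le t}\big(s\sqrt N+X_s\big)\le4N.$$
In particular, $a_t$ is deterministic. Hoeffding's inequality gives
$$a_t-\tfrac52N-t\sqrt N\le\sum_{l\ge0}\mathbb E\big(X_1-l\sqrt N\big)^+\le\sqrt N\sum_{l\ge0}\int_l^\infty e^{-2z^2}dz\le\sqrt N.$$

Let $\tau$ be the first time at which $X_t\ge\frac14\sqrt{N\ln N}$, or $h$ if there is none. By Stirling's formula, each trial succeeds with probability $N^{-1/8+o(1)}$. So all the trials fail with probability at most $\exp(-N^{3/8+o(1)})$. For large $N$,
$$\mathbb EV_\tau-A(\tau)\ge\mathbb EX_\tau-\sqrt N\ge\tfrac15\sqrt{N\ln N}.$$

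For the last assertion, let $N$ be the largest perfect square not exceeding $\ln(1/\varepsilon)/(400\varepsilon^2)$, and take $\mathrm{CST}(t)=a_t-a_0$. For small $\varepsilon$ we have $\delta\ge1/N$, so no agent ever speaks, and QUIET gains exactly $a_0$. We also have $N>1/\varepsilon$. Therefore
$$(1-\varepsilon)\,\mathbb EV_\tau-\mathbb E\,\mathrm{CST}(\tau)\ge a_0+\tfrac15\sqrt{N\ln N}-4\varepsilon N>a_0.\qquad\square$$

### 6.2 The Effect of the Cost

Take $m$ independent candidates. Candidate $t$ is revealed at time $t$, and has utility 1 with probability $p$ and utility 0 otherwise. Let $\tau$ stop at the first success, or at time $m$. As $m\to\infty$ and then $p\to0$, we have $\mathbb EV_\tau\to1$ and $\mathbb EV_{\bar\tau}\to1/2$. So the constant in Theorem 3 cannot be below 2.

With $\mathrm{CST}(t)=a_t-a_0$, every public policy gains $p$, and so does PESSIMISTIC, which stops at once. The gain of $\tau$ tends to $1/2$. Thus the factor in Corollary 1 must apply to the utility: neither algorithm secures a fixed fraction of the optimal gain.

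### 6.3 Shared Timed Variables

Let $W_1=1$ with probability $p$, and let $W_2$ be independent of $W_1$ and uniform on $m$ candidates. Candidate $j$ has utility $\mathbf 1\{W_1=1,\ W_2=j\}$. The policy that stops at time 2 when $W_1=1$, and at time 1 otherwise, obtains utility $p$. A time with the same distribution, chosen independently of everything, obtains $(1-p)p/m+p^2$. The ratio tends to $m$ as $p\to0$.

So shared variables must be watched. If the same two variables are instead private to a single agent that holds all the utility, the example shows that Theorem 3 fails without fixed favorites.

## 7. Related Work

### 7.1 Optimal Stopping and Wald's Equation

The problem and the PESSIMISTIC algorithm are due to Kalech and Reches (2015), whose Theorem 8 bounds its error by $\mathrm{CST}(h)-\mathrm{CST}(1)$. They propose a multi-agent version without fixing an objective. Summing the agents' utilities is our modeling choice.

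The closest mathematical result is that of Klass (1988). He bounded the moments of a randomly stopped sum of independent vectors by those of the sum stopped at an independent time with the same distribution. Klass (1990) proved the reverse inequality, and Klass and de la Peña (2026) review later developments. An identity for the stopped maximum of several random walks is given by de la Peña, Lin, and de la Peña (2026).

In Klass's inequalities, each independent summand is revealed in one step, so the past says nothing about future increments. Here every agent learns gradually, its news can foretell its later news, and public events act on all the agents. Theorems 2 and 3 have the form of Klass's upper bound, for processes whose increments are dependent. They concern first moments and nonnegative utilities, so they do not contain his theorem.

Chen and Goldberg (2026) approximate general stopping problems by simulation, in polynomial time for each fixed accuracy. Their policies observe the whole history, whereas our question is which part of it is needed.

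### 7.2 Adaptivity Gaps and Stability

Running an adaptive policy on simulated data is a standard device in stochastic probing (Gupta, Nagarajan, & Singla, 2017). Bradac, Singla, and Zuzic (2019) showed that it loses at most a factor of 2 for monotone submodular objectives. There, too, each item is revealed by a single probe. In mechanism design, Bergemann and Välimäki (2010) attain full efficiency by collecting reports in every period. Corollary 2 bounds the loss from collecting them once.

Several ingredients of our proofs are borrowed:

- SOFT is the logit stopping rule familiar from Rust (1987).
- Inequalities (1) are the self-bounding property of Boucheron, Lugosi, and Massart (2000).
- Deducing a probability inequality from the stability of a softened maximizer follows Steinke and Ullman (2017), in the tradition of Bousquet and Elisseeff (2002).
- Lemma 4 uses the multiplicative Doob decomposition, which Jamshidian (2007) also applied to optimal stopping.
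- The proof of (6) is the threshold argument of Samuel-Cahn (1984).

The steps specific to this paper are the invariant (3), which does not deteriorate with time or with the growth of the stakes, and the exchange of information for utility in Lemma 2.

## 8. Summary and Future Work

With independent news streams and nonnegative additive utilities, near-optimal timing needs only the public news and the news of agents with large stakes. The threshold for a large stake is of order $\varepsilon^2/\log(1/\varepsilon)$. With fixed favorites, public news alone preserves a constant fraction of the expected utility at the same waiting cost.

Three questions remain. First, the best constant in Theorem 3 lies between 2 and 30, and the present value is informative only when information can multiply the utility many times. Second, we have not proved a reverse inequality in the style of Klass (1990). Third, our waiting cost is additive and public, and private waiting costs call for a separate analysis.

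## References

Bergemann, D., & Välimäki, J. (2010). The dynamic pivot mechanism. *Econometrica*, 78(2), 771–789.

Boucheron, S., Lugosi, G., & Massart, P. (2000). A sharp concentration inequality with applications. *Random Structures & Algorithms*, 16(3), 277–292.

Bousquet, O., & Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research*, 2, 499–526.

Bradac, D., Singla, S., & Zuzic, G. (2019). (Near) optimal adaptivity gaps for stochastic multi-value probing. In *APPROX/RANDOM*.

Chen, Y., & Goldberg, D. A. (2026). Polynomial-time algorithm for optimal stopping with fixed accuracy. *Stochastic Systems*. doi:10.1287/stsy.2024.0075.

de la Peña, V. H., Lin, F., & de la Peña, V. K. (2026). A selection premium decomposition for the expected maximum of random walks. arXiv:2602.19481.

Gupta, A., Nagarajan, V., & Singla, S. (2017). Adaptivity gaps for stochastic probing: Submodular and XOS functions. In *SODA*.

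Jamshidian, F. (2007). The duality of optimal exercise and domineering claims: A Doob–Meyer decomposition approach to the Snell envelope. *Stochastics*, 79, 27–60.

Kalech, M., & Reches, S. (2015). Decision making with dynamic uncertain events. *Journal of Artificial Intelligence Research*, 54, 233–275.

Klass, M. J. (1988). A best possible improvement of Wald's equation. *Annals of Probability*, 16(2), 840–853.

Klass, M. J. (1990). Uniform lower bounds for randomly stopped Banach space-valued random sums. *Annals of Probability*, 18(2), 790–809.

Klass, M. J., & de la Peña, V. H. (2026). Beyond Wald's equation and the optional sampling theorem. arXiv:2601.17175.

Rust, J. (1987). Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher. *Econometrica*, 55(5), 999–1033.

Samuel-Cahn, E. (1984). Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability*, 12(4), 1213–1216.

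Steinke, T., & Ullman, J. (2017). Subgaussian tail bounds via stability arguments. arXiv:1701.03493.
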